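# OrthoAudit: Tight Robustness Certificates for Logistic Regression and Treatment Effects up to the Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Findings in medicine and economics often rest on one number, such as a regression coefficient or an average treatment effect (ATE). A robustness audit bounds how far this number can move when any $k$ of the $n$ records are deleted and the $d$-dimensional model is refitted. Efficient and provably tight audits were known for least squares, for $k$ up to about $\min\{n/\sqrt d,\,n^2/d^2\}$, and Rubinstein and Hopkins left logistic regression open. We present OrthoAudit, a polynomial-time auditor for least squares, logistic regression and doubly robust ATE estimators. It has three steps: (i) Neyman orthogonality reduces the effect of a deletion to a sum of influence scores; (ii) a semidefinite program bounds the joint leverage of any $k$ records; and (iii) the two are combined into an interval that is valid on every dataset. For non-degenerate models with sub-Gaussian design and $n\ge d\log^5n$, the endpoints agree to a factor $1+o(1)$ for all $k$ up to $\min\{n,\,n^{3/2}/d\}$, apart from logarithms. Under the planted sparse vector conjecture, no polynomial-time auditor reaches further.

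## 1 Introduction

Treatment decisions and public policies are routinely based on an estimated effect. Broderick et al. (2020) found that the conclusions of several well-known studies are reversed by deleting less than one percent of the sample. A small deletion set proves that a finding is fragile. Proving that it is *not* fragile means ruling out all $\binom nk$ sets, and this task is called *robustness auditing*.

The efficient, tight audits known so far use the closed form of least squares. Medical studies, however, often have binary outcomes. They use logistic regression, or the augmented inverse probability weighted (AIPW) estimator, which combines three fitted models. Rubinstein and Hopkins (2024) pose the extension to logistic regression as an open problem. Even for least squares, their guarantee covers $k\approx\sqrt n$, the scale on which statistical significance is decided, only when $n\gg d^{4/3}$.

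Our starting point comes from differential privacy. Schröder, Hartenstein and Feuerriegel (2025) calibrate privacy noise for the AIPW estimator to the largest influence score of its final average. They argue that, by *Neyman orthogonality*, the influence of a record through the fitted nuisance models is negligible. An auditor needs the same conclusion.

Two *challenges* arise. First, their argument concerns an infinitesimal perturbation, whereas we need an explicit remainder for $k$ adversarial deletions. Second, they assume that the nuisance estimates stay in a small neighborhood, whereas an auditor must *prove* this from the data, even though single fitted values may move far. We show that one certifiable quantity, the joint leverage of $k$ records, resolves both.

**Contributions:** (1) We give a polynomial-time auditor for smooth convex regression and for two-stage estimators built on it. (2) We prove that it is tight to a factor $1+o(1)$ for $k$ up to

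$$k^*:=\frac{n^{3/2}}{d+\sqrt n},$$

apart from logarithms. This resolves the logistic regression problem and enlarges the range for least squares by a polynomial factor (Table 1). (3) We show that going beyond $k^*$ would refute the planted sparse vector conjecture.

| | Estimators | $n\approx d$ | $n=d^{4/3}$ | $n=d^{3/2}$ |
|---|---|---|---|---|
| Rubinstein and Hopkins (2024) | least squares | $1$ | $d^{2/3}$ | $d$ |
| OrthoAudit | least squares, logistic, AIPW | $d^{1/2}$ | $d$ | $d^{5/4}$ |
| Conditionally hard beyond | all three | $d^{1/2}$ | $d$ | $d^{5/4}$ |

*Table 1: Largest $k$ with a provably tight audit, up to logarithms.*

## 2 Related work

**Robustness auditing:** Broderick et al. (2020) delete the records with the largest influence scores, which gives a lower bound on the worst-case change. Moitra and Rohatgi (2022) give two-sided guarantees for least squares in time exponential in $d$. Freund and Hopkins (2023) give a spectral certificate. Closest to our work is the ACRE algorithm of Rubinstein and Hopkins (2024), which also splits the change into a linear term and a remainder. It is proved tight for least squares when $k\le\tilde\Theta(\min\{n/\sqrt d,n^2/d^2\})$.

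**Influence functions and orthogonality:** Zhelonkin et al. (2012) derive influence functions of two-stage estimators, and Chernozhukov et al. (2018) develop orthogonal scores. The accuracy of first-order and Newton approximations to a refit is studied by Giordano et al. (2019), Guo et al. (2020) and Rubinstein and Hopkins (2025). Our concern is a tight bound that can be verified efficiently for all deletion sets at once.

**Sparse singular values:** Joint leverage is a squared sparse singular value. Diakonikolas, Hopkins, Pensia and Tiegel (2025a) certify such values by sum-of-squares proofs based on Schatten norms. The scale $k^*$ for that primitive, up to a small polynomial slack, is due to them. Our Step ② follows their strategy, but removes the diagonal of the Gram matrix first. Degree six then suffices, and only a logarithm is lost. Passing from Gaussian to sub-Gaussian data by Talagrand's comparison theorem is an idea of Diakonikolas et al. (2025b). Chen and d'Orsi (2022) use planted sparse vectors to show that spreadness of a design is hard to certify, and our lower bound uses the same obstruction.

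**Research gap:** We know of no earlier efficient, provably tight audit for logistic regression or for doubly robust estimators. We also know of no earlier auditor, even for least squares, whose range is matched by a computational lower bound.

## 3 Problem formulation

**Notation:** The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$, and $X_S$ consists of the rows in $S$. We write $\|\cdot\|$ for the Euclidean and operator norms. Throughout, $d\le n$ and $1\le k<n$. The symbol $\lesssim$ hides constants that depend only on the constant $K$ introduced below.

**Setting:** A *fit* assigns to record $i$ a convex loss $\ell_i:\mathbb R\to\mathbb R$ whose second derivative is $\beta$-Lipschitz, with $\beta$ known. Least squares ($\beta=0$) and logistic regression are examples. After deleting $S\subseteq[n]$, the refit is

$$\hat\theta_S\in\arg\min_\theta\sum_{i\notin S}\ell_i(x_i^\top\theta).$$

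**Objective:** We audit two kinds of estimates.

- **(C)** A coefficient $\hat\tau_S=u^\top\hat\theta_S$, for a given $u\in\mathbb R^d$.
- **(T)** A two-stage average based on $m$ fits,
$$\hat\tau_S=\frac1{n-|S|}\sum_{i\notin S}\Gamma_i\big(x_i^\top\hat\theta^1_S,\dots,x_i^\top\hat\theta^m_S\big),$$
where $\Gamma_i$ is determined by record $i$ and has a $\beta$-Lipschitz gradient.

We omit the subscript when $S=\emptyset$.

The AIPW estimator with binary treatment $A_i$ and binary outcome $Y_i$ is of type (T). It uses one logistic outcome fit per arm, with zero loss on the other arm, and a logistic propensity fit. With $\sigma$ the logistic function and $\pi$ a smoothly trimmed version of $\sigma$,

$$\Gamma_i(t_0,t_1,t_2)=\sigma(t_1)-\sigma(t_0)+\frac{A_i(Y_i-\sigma(t_1))}{\pi(t_2)}-\frac{(1-A_i)(Y_i-\sigma(t_0))}{1-\pi(t_2)}.$$

### 3.1 Robustness auditing

**Definition 3.1 (Auditor).** Let $\Delta_k=\sup_{|S|\le k}(\hat\tau_S-\hat\tau)$. The supremum also runs over the choice of minimizers, and $\Delta_k=\infty$ if some refit has no minimizer. An *auditor* is an algorithm that returns $L_k\le\Delta_k\le U_k$ on every dataset.

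Decreases are audited by negating the estimate. We ignore the numerical error in solving convex programs.

### 3.2 Problem statement

Returning $[0,\infty]$ is always valid. We therefore ask for which $n,d,k$ a polynomial-time auditor can achieve $U_k/L_k=1+o(1)$ on typical data.

## 4 The OrthoAudit framework

### 4.1 Overview

**① Reduction to influence scores:** We show that a deletion changes the estimate by the sum of the deleted scores, up to a remainder proportional to the joint leverage (→ Theorem 4.3).

**② Certifying the joint leverage:** We bound this leverage by a semidefinite program (→ Theorem 4.5).

**③ Constructing the interval:** We sort the scores and widen the result by the certified remainder (→ Theorem 4.6).

### 4.2 Mathematical preliminaries

For one fit, put

$$g_i=\ell_i'(x_i^\top\hat\theta),\qquad c_i=\ell_i''(x_i^\top\hat\theta),\qquad H=\sum_ic_ix_ix_i^\top,$$

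and suppose $H\succ0$. Let $b(u)=XH^{-1}u\in\mathbb R^n$ and

$$\Lambda=\|XH^{-1/2}\|^2,\qquad\lambda_k=\max_{|S|\le k}\|X_SH^{-1/2}\|^2.$$

We call $\lambda_k$ the *joint leverage*. When there are several fits, a superscript $a$ identifies the fit.

**Definition 4.1 (Influence scores).** In case (C), $\varphi_i=b_i(u)g_i$. In case (T), let $\gamma_i$ and $e_i^a$ be the value and the $a$-th partial derivative of $\Gamma_i$ at the full-sample fits. Put $u^a=X^\top e^a/n$ and

$$\varphi_i=\frac{\hat\tau-\gamma_i}n+\sum_{a}b_i^a(u^a)\,g_i^a.$$

In both cases $\sum_i\varphi_i=0$, because $X^\top g=0$. For AIPW with correct nuisance models, the population version of each $u^a$ vanishes. This is the orthogonality used by Schröder et al. Keeping the $u^a$ makes orthogonality exact in the sample, whether or not the models are correct.

The next lemma replaces their neighborhood assumption by a test.

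**Lemma 4.2.** *Let $\lambda\ge\lambda_k$ satisfy*

$$\lambda\,\big(2\|c\|_\infty+\beta\Lambda\|g\|_\infty\big)<\tfrac12.\tag{1}$$

*Then for every $|S|\le k$ a refit exists, and every refit satisfies*

$$\|H^{1/2}(\hat\theta_S-\hat\theta)\|\le r:=2\|g\|_\infty\sqrt{\lambda k}.$$

*Proof.* See Supplement B.1.

**Remark:** A Taylor expansion of all the losses would require every fitted value to move little. We instead set aside the $k$ values that move most. By convexity they contribute with the right sign, and the joint leverage bounds the curvature lost by ignoring them.

### 4.3 Framework

#### ① Reduction to influence scores

A coefficient is itself an orthogonal two-stage estimator. The refit satisfies

$$u^\top\hat\theta_S=u^\top\hat\theta_S-\sum_{i\notin S}b_i(u)\,\ell_i'(x_i^\top\hat\theta_S).$$

On the full sample, the right side has zero gradient in the parameter at $\hat\theta$. The crude bound of Lemma 4.2 therefore enters only at second order.

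**Theorem 4.3 (The scores dominate).** *Suppose each fit satisfies (1) with its own $\lambda\ge\lambda_k$, and define*

$$R(u)=2\lambda k\,\|b(u)\|_\infty\|g\|_\infty\big(\|c\|_\infty+\beta\Lambda\|g\|_\infty\big).$$

*In case (C), let $R=R(u)$ and $\kappa_S=1$. In case (T), let $\kappa_S=1-|S|/n$ and*

$$R=\sum_a\Big[R^a(u^a)+\frac{2\lambda^ak}{n}\|g^a\|_\infty\big(\|e^a\|_\infty+\beta\Lambda^a\|g^a\|_\infty\big)\Big].$$

*Then, for all $|S|\le k$ and all refits,*

$$\Big|\kappa_S(\hat\tau_S-\hat\tau)-\sum_{i\in S}\varphi_i\Big|\le R.$$

*Proof.* See Supplement B.2.

The product $\|b\|_\infty\|g\|_\infty$ plays the role of the gross-error sensitivity. The remainder is about $k$ times this product, damped by $\lambda$.

#### ② Certifying the joint leverage

Take variables $a,w\in\mathbb R^n$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most six such that:

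- $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le3$;
- $\tilde{\mathbb E}$ vanishes on all multiples of $w_i^2-w_i$, of $\sum_iw_i-k$, and of $\|a\|^2-1$.

Define

$$N_k(X)^2=\max_{\tilde{\mathbb E}}\ \tilde{\mathbb E}\Big\|\sum_ia_iw_ix_i\Big\|^2.$$

This is a semidefinite program of polynomial size, with a bounded feasible set that does not depend on the data. Evaluation at a unit vector $a$ and the indicator $w$ of a $k$-set is feasible. Hence $N_k(X)\ge\max_{|S|\le k}\|X_S\|$.

To bound $N_k$, put $Z_i=x_ix_i^\top-\mathrm{Id}$ and define:

- $\mathcal Z$, the $n\times d^2$ matrix with rows $\operatorname{vec}Z_i$;
- $\omega$, the maximum of $|x_j^\top Z_ix_{j'}|$, $\|Z_ix_j\|$ and $\|Z_i\|_F$ over all $i,j,j'$ with $i\notin\{j,j'\}$;
- $M$, the $n^2\times n^2$ matrix with $M_{(i,i'),(j,j')}=\operatorname{tr}(Z_iZ_jZ_{i'}Z_{j'})$ if the four indices are distinct, and zero otherwise.

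**Lemma 4.4.** *For every $X$,*

$$N_k(X)^2\le\max_i\|x_i\|^2+4\sqrt k\,\Big[\|X\|^2+\big(\|M\|+8k\omega^2+2\|X\|^2\|\mathcal Z\|^2\big)^{1/2}\Big]^{1/2}.$$

*Proof.* See Supplement B.1.

**Theorem 4.5 (Leverage certificate).** *Let the rows of $X$ be i.i.d., with $\mathbb Exx^\top=\mathrm{Id}$ and $\|\langle x,v\rangle\|_{\psi_2}\le K$ for all unit $v$. With probability at least $1-2n^{-2}$,*

$$\frac{N_k(X)^2}{n}\lesssim\frac dn+\sqrt{\frac k{k^*}}\,\log n.$$

*Proof.* See Supplement B.2.

#### ③ Constructing the interval

The auditor proceeds as follows.

1. Compute each fit and set $\lambda=N_k(XH^{-1/2})^2$. If a fit does not exist, has singular $H$, or fails (1), return $[0,\infty]$.
2. Compute $\Phi_k=\max_{|S|\le k}\sum_{i\in S}\varphi_i$ by sorting.
3. With $R$ from Theorem 4.3, return
$$L_k=\max\{\Phi_k-R,\,0\},\qquad U_k=\frac n{n-k}(\Phi_k+R).$$

**Theorem 4.6 (Validity).** *OrthoAudit runs in polynomial time, and $L_k\le\Delta_k\le U_k$ on every dataset.*

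*Proof.* See Supplement B.2.

## 5 Evaluation

We evaluate the auditor analytically, first below $k^*$ and then above it.

### 5.1 Evaluation on random designs

We make the following assumptions, for a constant $K$.

- **(A1)** The records are i.i.d., $\Sigma=\mathbb Exx^\top$ is invertible, and $\|\langle\Sigma^{-1/2}x,v\rangle\|_{\psi_2}\le K$ for all unit $v$.
- **(A2)** Each fit has $\beta\le K$ and $\ell_i''\le K$. It has a population parameter $\theta^*$ with
$$\mathbb E[\ell_i'(x_i^\top\theta^*)x_i]=0,\qquad\|\ell_i'(x_i^\top\theta^*)\|_{\psi_2}\le K,\qquad\mathbb E[\ell_i''(x_i^\top\theta^*)x_ix_i^\top]\succeq\Sigma/K.$$
- **(A3)** In case (C), $u$ is scaled so that $u^\top\Sigma^{-1}u=1$. In case (T), $m$, $|\Gamma_i|$ and $\|\nabla\Gamma_i\|$ are at most $K$.

The matrix $\Sigma$ is arbitrary and unknown, an intercept is allowed, and the models may be misspecified.

**Theorem 5.1 (Tightness).** *Assume (A1)–(A3), $n\ge n_0(K)$, and*

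$$\eta:=\Big(\frac dn+\sqrt{\frac k{k^*}}\Big)\log^3n\le1.$$

*With probability at least $1-1/n$, the following hold.*

*(i) $U_k-L_k\lesssim\eta\,k/n$, while $\Phi_k\ge\|\varphi\|_1\,k/(2n)$.*

*(ii) We have $\|\varphi\|_1\gtrsim1/\log n$ for a logistic regression coefficient, for a least squares coefficient with independent standard Gaussian errors, and for any estimate whose sandwich variance $n\sum_i\varphi_i^2$ is at least $1/K$.*

*In each of these cases, $n\ge d\log^5n$ and $k\le k^*/\log^{10}n$ therefore give*

$$U_k/L_k=1+O(1/\log n).$$

*Proof.* See Supplement B.2.

In particular, $k=\sqrt n$ is covered as soon as $n\ge d\operatorname{polylog}n$.

### 5.2 Evaluation beyond the threshold

The *planted sparse vector problem* asks to distinguish two laws of $X$. Under the null, the entries are independent $N(0,1)$. Under the alternative, $v$ is a uniformly random unit vector and

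$$x_i=\nu_iv+N(0,\mathrm{Id}-vv^\top),$$

independently given $v$. Here $\nu_i$ is zero with probability $1-\rho$ and $N(0,1/\rho)$ otherwise.

Mao and Wein (2021) show that low-degree polynomials fail at this task when $\rho d\ge\sqrt n\operatorname{polylog}n$. The *planted sparse vector conjecture* is the resulting prediction that no polynomial-time test has vanishing error in this regime.

In the *coin-flip model*, $x_i\sim N(0,\mathrm{Id})$, and $Y_i,A_i$ are fair bits, all independent. Least squares uses the response $2Y_i-1$. This model satisfies (A1)–(A3).

**Theorem 5.2 (Hardness).** *Let $k\to\infty$. Consider the first least squares coefficient, the first logistic coefficient, or the AIPW estimate. Suppose a polynomial-time auditor returns $U_k\le n$ with probability $1-o(1)$ in the coin-flip model. Then the planted sparse vector problem with $\rho=k/(2n)$ can be solved in polynomial time with error $o(1)$.*

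*Proof.* See Supplement B.2.

Under the conjecture, not even the bound $\Delta_k\le n$ can be certified once $k\ge(n^{3/2}/d)\operatorname{polylog}n$. The obstacle is purely computational. By (8) below, the exact joint leverage is $\lesssim(d+k\log n)/n$. With this value of $\lambda$, the proof of Theorem 5.1 gives a tight audit for all $k\le n/\operatorname{polylog}n$.

## 6 Discussion

**Impact & limitations:** Deletion robustness can be certified for standard estimators in binary-outcome studies, with every nuisance model refitted. The degree-six program is too large for practical datasets, and we report no experiments. Any cheaper upper bound on $\lambda_k$ can replace it without affecting validity. Our tightness theorem requires sub-Gaussian covariates, whereas Rubinstein and Hopkins (2024) also treat heavier tails and one-hot encodings for least squares. We do not address the Lasso, which they also ask about. The lower bound is conditional.

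**Conclusion:** Orthogonality reduces the audit of a nonlinear, multi-stage estimator to sorting its influence scores and bounding a joint leverage. Up to logarithms, and assuming the planted sparse vector conjecture, efficient certification extends exactly to $\min\{n,n^{3/2}/d\}$ deletions.

## A Background

We use three published results. In each, $C$ is an absolute constant.

**Fact A.1 (Tropp, 2016).** For independent positive semidefinite $p\times p$ random matrices $P_i$,

$$\mathbb E\Big\|\sum_iP_i\Big\|\le2\Big\|\sum_i\mathbb EP_i\Big\|+C\log(2p)\,\mathbb E\max_i\|P_i\|.$$

**Fact A.2 (Talagrand's comparison; Vershynin, 2018, §8.6).** Let $\xi$ be a centered random vector with $\|\langle\xi,v\rangle\|_{\psi_2}\le K$ for all unit $v$, and let $G$ be standard Gaussian. Let $N$ be a seminorm bounded by the Euclidean norm. Then $N(\xi)\le CK(\mathbb EN(G)+s)$ with probability at least $1-2e^{-s^2}$.

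**Fact A.3 (Bernstein's inequality on a net; Vershynin, 2018, §§2.8, 4.6).** Let $\xi_1,\dots,\xi_p\in\mathbb R^d$ be i.i.d., and put $B=\sqrt{p(d+s)}+d+s$. Each of the following holds with probability at least $1-2e^{-s}$.

- If the unit marginals have $\psi_2$-norm at most $K$, then $\|\sum_i(\xi_i\xi_i^\top-\mathbb E\xi_i\xi_i^\top)\|\le CK^2B$.
- If they have $\psi_1$-norm at most $K$, then $\|\sum_i(\xi_i-\mathbb E\xi_i)\|\le CKB$.

## B Proofs

### B.1 Proofs of the supporting lemmas

#### Proof of Lemma 4.2

Take $r'>r$ and $\delta$ with $\|H^{1/2}\delta\|=r'$, and put $t=X\delta$. Then

$$\sum_ic_it_i^2=r'^2,\qquad\|t\|^2\le\Lambda r'^2,\qquad\|t_T\|^2\le\lambda r'^2\quad\text{for }|T|\le k.\tag{2}$$

Let $T$ index the $k$ largest $|t_i|$. Outside $T$ we have $|t_i|\le r'\sqrt{\lambda/k}$.

Since $\sum_ig_it_i=0$, the derivative of the refit objective at $\hat\theta+\delta$ in direction $\delta$ is

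$$-\sum_{i\in S}g_it_i+\sum_{i\notin S}\big[\ell_i'(x_i^\top\hat\theta+t_i)-g_i\big]t_i.$$

The first term is at least $-\|g\|_\infty\sqrt{k\lambda}\,r'=-rr'/2$. Each summand of the second term is nonnegative by convexity, and is also at least $(c_i-\beta|t_i|/2)t_i^2$. Drop the summands in $T$. By (2), the second term is then at least

$$r'^2\Big(1-2\lambda\|c\|_\infty-\tfrac12\beta\Lambda r'\sqrt{\lambda/k}\Big).$$

At $r'=r$ the bracket exceeds $1/2$ by (1), so it still does for $r'$ slightly above $r$. The derivative is then positive for every such $\delta$. By convexity, the objective increases strictly along every ray from $\hat\theta$ beyond this ellipsoid. Hence minimizers exist and all lie inside it. Let $r'\downarrow r$. ∎

#### Proof of Lemma 4.4

Positivity of $\tilde{\mathbb E}$ gives the Cauchy–Schwarz inequality for vectors of polynomials of degree at most three. For $I\subseteq[n]$, write $k_I=\sum_{i\in I}w_i$. Modulo the constraints, $1-w_i=(1-w_i)^2$ and $k-k_I=\sum_{j\notin I}w_j^2$. Therefore

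$$\tilde{\mathbb E}[w_ip^2]\le\tilde{\mathbb E}p^2,\qquad\tilde{\mathbb E}[k_Ip^2]\le k\,\tilde{\mathbb E}p^2\qquad(\deg p\le2).\tag{3}$$

*Removing the diagonal.* Put $\alpha_I=\sum_{i\in I}a_iw_ix_i$. Averaging over a uniformly random $I$ with complement $J$ gives

$$\|\alpha_{[n]}\|^2=\sum_ia_i^2w_i^2\|x_i\|^2+4\,\mathbb E_I\langle\alpha_I,\alpha_J\rangle.$$

By (3), the first term has pseudo-expectation at most $\max_i\|x_i\|^2$. It remains to bound $\tilde{\mathbb E}\langle\alpha_I,\alpha_J\rangle$ for a fixed $I$. Define

$$P=\sum_{i\in I}w_ix_ix_i^\top,\qquad P_0=\sum_{i\in I}w_iZ_i,\qquad Q_0=\sum_{j\in J}w_jZ_j.$$

*Eliminating $a$.* Apply Cauchy–Schwarz to $\sum_{j\in J}a_j\cdot w_j\langle x_j,\alpha_I\rangle$. This gives

$$\big(\tilde{\mathbb E}\langle\alpha_I,\alpha_J\rangle\big)^2\le\tilde{\mathbb E}\big[k_J\|\alpha_I\|^2+\alpha_I^\top Q_0\alpha_I\big]\le k\|X\|^2+\tilde{\mathbb E}[\alpha_I^\top Q_0\alpha_I].\tag{4}$$

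Here we used (3) and $\tilde{\mathbb E}\|\alpha_I\|^2\le\|X\|^2\,\tilde{\mathbb E}\sum_ia_i^2w_i^2\le\|X\|^2$.

Next apply Cauchy–Schwarz to $\sum_{i,i'\in I}a_ia_{i'}\cdot w_iw_{i'}x_i^\top Q_0x_{i'}$. Since $\tilde{\mathbb E}\|a\|^4=1$,

$$\big(\tilde{\mathbb E}[\alpha_I^\top Q_0\alpha_I]\big)^2\le\tilde{\mathbb E}\operatorname{tr}(PQ_0PQ_0).\tag{5}$$

*Bounding the trace.* Because $P=P_0+k_I\mathrm{Id}$,

$$\operatorname{tr}(PQ_0PQ_0)=\operatorname{tr}(P_0Q_0P_0Q_0)+2k_I\sum_{i\in I}w_i\|Q_0x_i\|^2-k_I^2\|Q_0\|_F^2.$$

The last term has nonpositive pseudo-expectation. By both parts of (3), the middle term contributes at most

$$2k\|X\|^2\,\tilde{\mathbb E}\|Q_0\|_F^2\le2k^2\|X\|^2\|\mathcal Z\|^2.$$

The first term is the sum of $w_iw_{i'}w_jw_{j'}\operatorname{tr}(Z_iZ_jZ_{i'}Z_{j'})$ over $i,i'\in I$ and $j,j'\in J$. The part with $i\ne i'$ and $j\ne j'$ is a bilinear form of a submatrix of $M$ in the vectors $(w_iw_{i'})$ and $(w_jw_{j'})$. Their squared norms have pseudo-expectation at most $k^2$. So this part contributes at most $k^2\|M\|$.

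For the other terms, expanding $Z_j$ and $Z_{j'}$ gives

$$\operatorname{tr}(Z_iZ_jZ_{i'}Z_{j'})=(x_{j'}^\top Z_ix_j)(x_j^\top Z_{i'}x_{j'})-x_j^\top Z_{i'}Z_ix_j-x_{j'}^\top Z_iZ_{i'}x_{j'}+\operatorname{tr}(Z_iZ_{i'}).\tag{6}$$

This is at most $4\omega^2$ in absolute value. The numbers $\tilde{\mathbb E}[w_iw_jw_l]=\tilde{\mathbb E}(w_iw_jw_l)^2$ are nonnegative and sum to $k^3$. So the terms with $i=i'$ or $j=j'$ contribute at most $8k^3\omega^2$.

Altogether,

$$\tilde{\mathbb E}\operatorname{tr}(PQ_0PQ_0)\le k^2\big(\|M\|+8k\omega^2+2\|X\|^2\|\mathcal Z\|^2\big).$$

Substitute this into (5) and then (4). ∎

#### Norm bounds for Gaussian designs

**Lemma B.1.** *Let $X$ have independent $N(0,1)$ entries, and put $D=d+\sqrt n$. Then*

$$(\mathbb E\omega^4)^{1/4}\lesssim D\log n,\qquad\mathbb E\|\mathcal Z\|^2\lesssim D^2\log n,\qquad\mathbb E\|M\|\lesssim nD^2\log^3n.$$

*Proof.* Gaussian tail bounds give, in every fixed moment,

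$$\|X\|\lesssim\sqrt n,\qquad\max_i\|x_i\|^2\lesssim d+\log n\lesssim D,\qquad\max_{i\ne j}\langle x_i,x_j\rangle^2\lesssim D\log n.$$

The bound on $\omega$ follows by expanding $Z_i$.

For $Z=xx^\top-\mathrm{Id}$ with $x$ standard Gaussian, and any matrix $B$,

$$\mathbb E\operatorname{tr}(ZB)^2\le2\|B\|_F^2.\tag{7}$$

Fact A.1 then gives $\mathbb E\|\mathcal Z\|^2\lesssim n+D^2\log n$.

Assign each index independently and uniformly to one of four classes $I,I',J,J'$. Let $M'$ keep the entries of $M$ with row in $I\times I'$ and column in $J\times J'$. Then $M$ is $256$ times the average of $M'$. It thus suffices to show $\mathbb E\|M'\|^2\lesssim n^2D^4\log^6n$ for each fixed partition.

For vectors $x,x'$ with associated matrices $Z,Z'$, define

$$f(x,x')=\big(\operatorname{tr}(ZZ_jZ'Z_{j'})\big)_{(j,j')\in J\times J'},\qquad F(x,x')=f(x,x')f(x,x')^\top.$$

Then $\|M'\|^2=\|\sum_{i\in I,\,i'\in I'}F(x_i,x_{i'})\|$. Below, $\mathbb E_x$ and $\mathbb E_{x'}$ integrate over fresh Gaussian vectors. Fact A.1, applied over $i\in I$ conditionally on the other rows, gives

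$$\mathbb E\|M'\|^2\lesssim n\,\mathbb E\Big\|\sum_{i'}\mathbb E_xF(x,x_{i'})\Big\|+\log n\;\mathbb E\max_i\Big\|\sum_{i'}F(x_i,x_{i'})\Big\|.$$

Apply Fact A.1 again, over $i'\in I'$, to both terms. In the second term, the maximum is the norm of a block-diagonal matrix of dimension at most $n^3$. We obtain

$$\mathbb E\|M'\|^2\lesssim n^2T_0+n\log n\,(T_1+T_1')+\log^2n\;T_2,$$

where

$$T_0=\mathbb E\|\mathbb E_{x,x'}F(x,x')\|,\qquad T_1=\mathbb E\max_i\|\mathbb E_{x'}F(x_i,x')\|,\qquad T_2=\mathbb E\max_{i,i'}\|f(x_i,x_{i'})\|^2,$$

and $T_1'$ is $T_1$ with the two arguments exchanged. Let $q\in\mathbb R^{J\times J'}$ be any unit vector.

*The term $T_0$.* The quantity $\langle q,f(x,x')\rangle$ is bilinear in $Z$ and $Z'$. Its coefficient array is a rearrangement of $\sum q_{jj'}Z_j\otimes Z_{j'}$, whose Frobenius norm is at most $\|\mathcal Z_J\|\|\mathcal Z_{J'}\|$. Use (7) twice, and then the independence of $\mathcal Z_J$ and $\mathcal Z_{J'}$:

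$$T_0\le4(\mathbb E\|\mathcal Z\|^2)^2\lesssim D^4\log^2n.$$

*The terms $T_1$ and $T_1'$.* We have $\langle q,f(x_i,x')\rangle=\operatorname{tr}(Z'B)$, where

$$B=\sum_{j,j'}q_{jj'}\Big[(x_{j'}^\top Z_ix_j)\,x_{j'}x_j^\top-x_{j'}(Z_ix_{j'})^\top-(Z_ix_j)x_j^\top+Z_i\Big].$$

The row sums of $q$ form a vector of norm at most $\sqrt n$, and so do the column sums. The sum of all entries is at most $n$ in absolute value. Hence

$$\|B\|_F\le\omega\big(\|X\|^2+2\sqrt n\|X\|+n\big).$$

By (7), $T_1\lesssim n^2D^2\log^2n$. The same argument bounds $T_1'$.

*The term $T_2$.* By (6), $T_2\le16n^2\,\mathbb E\omega^4\lesssim n^2D^4\log^4n$.

Since $n\le D^2$, the three bounds give the claim. ∎

#### Regularity of the full-sample fits

**Lemma B.2.** *Assume (A1)–(A3) with $\Sigma=\mathrm{Id}$, $n\ge d\log^3n$ and $n\ge n_0(K)$. With probability $1-O(n^{-2})$, we have $\|X\|^2\lesssim n$, and each fit exists and satisfies*

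$$\|\hat\theta-\theta^*\|\le1,\qquad H\succeq\frac n{2K}\mathrm{Id},\qquad\|g\|_\infty\lesssim\sqrt{\log n},\qquad\|b\|_\infty\lesssim\frac{\sqrt{\log n}}n.$$

*Here $b=b(u)$ in case (C), and $b=b^a(u^a)$ in case (T).*

*Proof.* Put $d'=d+\log n$. Let $\mathcal L$ be the full objective, and let $\mathcal L_{-i}$ omit record $i$. Fact A.3 and union bounds give, with the stated probability,

$$\|X\|^2\lesssim n,\qquad\|X_T\|^2\lesssim d+|T|\log n\quad\text{for all }T\subseteq[n],\tag{8}$$

as well as

$$\nabla^2\mathcal L(\theta^*)\succeq\frac{3n}{4K}\mathrm{Id},\qquad\|\nabla\mathcal L(\theta^*)\|\lesssim\sqrt{nd'},\qquad\max_i|\ell_i'(x_i^\top\theta^*)|\lesssim\sqrt{\log n}.$$

*Curvature.* Let $\|\theta-\theta^*\|\le1/\log n$. For a small constant $\epsilon>0$, let $T$ be the set of $j$ with $|x_j^\top(\theta-\theta^*)|>\epsilon$. By (8), $|T|\lesssim n/(\epsilon\log n)^2$, and so $\|X_{T\cup\{i\}}\|^2=o(n)$. Therefore

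$$\nabla^2\mathcal L_{-i}(\theta)\succeq\nabla^2\mathcal L(\theta^*)-K\epsilon X^\top X-KX_{T\cup\{i\}}^\top X_{T\cup\{i\}}\succeq\frac n{2K}\mathrm{Id}.$$

The same lower bound holds for $\mathcal L$. The gradients of $\mathcal L$ and $\mathcal L_{-i}$ at $\theta^*$ are $O(\sqrt{nd'})$. Hence they have unique minimizers $\hat\theta$ and $\hat\theta_{-i}$, within distance $O(\sqrt{d'/n})=o(1/\log n)$ of $\theta^*$.

*Leaving one record out.* In case (T), write $u$ for $u^a$. Let $H_{-i}=\nabla^2\mathcal L_{-i}(\hat\theta_{-i})$. Let $u_{-i}=u$ in case (C). In case (T), let $u_{-i}$ be the sum defining $u^a$, without record $i$ and evaluated at the leave-one-out fits. Put $v=H^{-1}u$ and $v_{-i}=H_{-i}^{-1}u_{-i}$. Then $\|v_{-i}\|\lesssim1/n$.

The vectors $\hat\theta_{-i}-\theta^*$ and $v_{-i}$, set to zero when undefined, are independent of $x_i$. Outside a further event of probability $O(n^{-2})$, we thus have for all $i$

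$$|x_i^\top(\hat\theta_{-i}-\theta^*)|\le1,\qquad|x_i^\top v_{-i}|\lesssim\sqrt{\log n}/n.$$

Now $\nabla\mathcal L(\hat\theta_{-i})=\ell_i'(x_i^\top\hat\theta_{-i})x_i$ and $\|x_i\|^2\lesssim d'$. Strong convexity gives

$$\|\hat\theta-\hat\theta_{-i}\|\lesssim\zeta:=\sqrt{d'\log n}/n.$$

Since $\sqrt{d'}\zeta=o(1)$, it follows that $|x_i^\top(\hat\theta-\theta^*)|\le2$. This proves the bound on $g$.

*The bound on $b=Xv$.* The Lipschitz conditions on $\nabla\Gamma_j$ and $\ell_j''$, together with (8), give $\|u-u_{-i}\|\lesssim\zeta$ and

$$\|(H-H_{-i})v\|=\Big\|c_ib_ix_i+\sum_{j\ne i}\big(c_j-\ell_j''(x_j^\top\hat\theta_{-i})\big)b_jx_j\Big\|\lesssim n\zeta\|b\|_\infty.$$

Also $H_{-i}(v-v_{-i})=u-u_{-i}-(H-H_{-i})v$. Hence

$$|b_i|\lesssim\frac{\sqrt{\log n}}n+\sqrt{d'}\,\zeta\Big(\frac1n+\|b\|_\infty\Big).$$

Take the maximum over $i$ and absorb the last term into the left side. ∎

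### B.2 Proofs of the main theorems

#### Proof of Theorem 4.3

For one fit, put $\delta=\hat\theta_S-\hat\theta$ and $t=X\delta$. Lemma 4.2 gives

$$\sum_{i\in S}|t_i|\le\sqrt{k\lambda}\,r=2\lambda k\|g\|_\infty,\qquad\tfrac12\|t\|^2\le2\lambda k\Lambda\|g\|_\infty^2.\tag{9}$$

*Case (C).* Write $\ell_i'(x_i^\top\hat\theta_S)=g_i+c_it_i+h_i$, where $|h_i|\le\beta t_i^2/2$. Multiply the first-order condition of the refit by $H^{-1}u$ to get

$$\sum_{i\notin S}b_i(g_i+c_it_i+h_i)=0.$$

On the full sample, $\sum_ib_ig_i=0$. Moreover, $\sum_ib_ic_it_i=u^\top\delta$, which is the orthogonality identity. Therefore

$$u^\top\delta-\sum_{i\in S}b_ig_i=\sum_{i\in S}b_ic_it_i-\sum_{i\notin S}b_ih_i.$$

By (9), the right side is at most $R(u)$ in absolute value.

*Case (T).* Expand each $\Gamma_i$ to first order and use $\sum_i(\gamma_i-\hat\tau)=0$:

$$\kappa_S(\hat\tau_S-\hat\tau)=\sum_{i\in S}\frac{\hat\tau-\gamma_i}n+\sum_a\Big[(u^a)^\top\delta^a-\frac1n\sum_{i\in S}e_i^at_i^a\Big]+\frac1n\sum_{i\notin S}h_i',$$

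where $|h_i'|\le\frac\beta2\sum_a(t_i^a)^2$. Apply case (C) to each $(u^a)^\top\delta^a$, and apply (9) to the last two sums. ∎

#### Proof of Theorem 4.5

Put $W_{ij}=\tilde{\mathbb E}[a_iw_ia_jw_j]$. Then $W\succeq0$, $\operatorname{tr}W\le1$, and $N_k(X)=\max_W\|W^{1/2}X\|_F$. Hence $N_k$ is a seminorm, and

$$N_k(X)\le\|X\|_F,\qquad N_k(XB)\le\|B\|\,N_k(X).\tag{10}$$

For a Gaussian matrix $G$, take expectations in Lemma 4.4. Apply Lemma B.1 with the inequalities of Jensen and Cauchy–Schwarz, and use $k\le n\le D^2$. This gives

$$\mathbb EN_k(G)^2\lesssim d+\log n+(k\sqrt nD)^{1/2}\log^{3/4}n\lesssim d+n\sqrt{k/k^*}\log n.$$

For general $X$, let $\mu=\mathbb Ex$, so that $\|\mu\|\le1$. The matrix $X-\mathbf 1\mu^\top$ has independent centered rows, and is therefore an $O(K)$-sub-Gaussian vector in $\mathbb R^{nd}$. Fact A.2 with $s^2=2\log n$ transfers the Gaussian bound to it.

Finally, Lagrange's identity gives

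$$N_k(\mathbf 1\mu^\top)^2\le\max_{\tilde{\mathbb E}}\tilde{\mathbb E}\langle a,w\rangle^2\le\max_{\tilde{\mathbb E}}\tilde{\mathbb E}\big[\|a\|^2\|w\|^2\big]=k\le n\sqrt{k/k^*}.$$

The triangle inequality completes the proof. ∎

#### Proof of Theorem 4.6

For each fit, the auditor solves one convex regression and one semidefinite program of polynomial size. The rest is linear algebra and sorting.

The output $[0,\infty]$ is always valid. Otherwise Theorem 4.3 applies, since $\lambda\ge\lambda_k$. The upper bound follows from $\kappa_S\ge1-k/n$. If $\Phi_k>R$, the lower bound follows by taking the set that attains $\Phi_k$ and using $\kappa_S\le1$. If not, take $S=\emptyset$. ∎

#### Proof of Theorem 5.1

All quantities used by the auditor are invariant under invertible linear reparametrization. We may therefore assume $\Sigma=\mathrm{Id}$.

*(i)* Lemma B.2, inequality (10) and Theorem 4.5 give, for every fit,

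$$\Lambda\lesssim1,\qquad\lambda\lesssim N_k(X)^2/n\lesssim\eta/\log^2n.$$

Hence (1) holds for large $n$. Moreover,

$$R\lesssim\frac{\lambda k\log^{3/2}n}n\lesssim\frac{\eta k}n,\qquad\|\varphi\|_\infty\lesssim\frac{\log n}n.$$

Since $k/n\le\sqrt{k/k^*}\le\eta/\log^3n$,

$$U_k-L_k\le2R+\frac{2k}n\big(k\|\varphi\|_\infty+R\big)\lesssim\frac{\eta k}n.$$

The scores sum to zero, so their positive parts sum to $\|\varphi\|_1/2$. The $k$ largest positive parts carry at least a fraction $k/n$ of this sum.

*(ii)* For a coefficient, $\sum_ic_ib_i^2=u^\top H^{-1}u\asymp1/n$. With the bound on $\|b\|_\infty$, this gives

$$\sum_ic_i|b_i|\gtrsim1/\sqrt{\log n}.$$

For logistic regression, $|g_i|\ge c_i$, and the claim follows.

For least squares, $c_i=1$ and $g=\Pi\xi-\xi$, where $\xi$ is the noise and $\Pi$ is the hat matrix. Thus

$$\|\varphi\|_1\ge\sum_i|b_i||\xi_i|-\|b\|\|\Pi\xi\|.$$

Condition on $X$ and use Gaussian concentration. With probability $1-O(n^{-2})$, the right side is at least

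$$\sqrt{2/\pi}\,\|b\|_1-O\big(\sqrt{(d+\log n)/n}\big)\gtrsim1/\sqrt{\log n}.$$

In the last case, $\|\varphi\|_1\ge\|\varphi\|^2/\|\varphi\|_\infty\gtrsim1/\log n$.

For the final statement, $\eta\le2/\log^2n$. Parts (i) and (ii) then give $U_k-L_k\lesssim\Phi_k/\log n$, and $L_k\le\Phi_k\le U_k$. ∎

#### Proof of Theorem 5.2

Given $X$, draw independent fair bits $Y_i,A_i$, and put $s_i=2Y_i-1$. Form $X'$ by adding $n^{-2}s$ to the first column of $X$. Run the auditor on $(X',Y,A)$. Answer "null" exactly when $U_k\le n$ and, in the least squares case, also $|\hat\tau|\le n$.

*Under the null.* Given the bits, $X'$ is a standard Gaussian matrix shifted by a matrix of Frobenius norm $n^{-3/2}$. So the data are within total variation distance $o(1)$ of the coin-flip model. By the hypothesis, the answer is "null" with probability $1-o(1)$. For least squares we also use $|\hat\tau|\le\sqrt n\,[(X^\top X)^{-1}]_{11}^{1/2}$, where the reciprocal of the last entry is $\chi^2_{n-d+1}$.

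*Under the alternative.* The set $S=\{i:\nu_i\ne0\}$ is binomial in size, with mean $k/2$. So $|S|\le k$ with probability $1-o(1)$. Almost surely $v_1\ne0$, and we put $\theta=n^2v/v_1$. For $i\notin S$ we have $x_i^\top v=0$, and hence

$$x_i'^\top\theta=s_i.$$

For least squares, $\theta$ fits the retained records exactly and has first coordinate $n^2$. If $|\hat\tau|\le n$, then $\Delta_k\ge n^2-n>n$.

For logistic regression, $\theta$ strictly separates the retained outcomes, so the refit has no minimizer and $\Delta_k=\infty$. The same holds for the AIPW outcome fit in any arm that retains a record.

In every case, validity of the auditor forces the answer "alternative". ∎
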